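# On covariation estimation for continuous semimartingales with noise when the observation times are unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the covariation of two continuous semimartingales can be estimated from noisy, non-synchronous observations that carry no time stamps. Only the order within each series is known. The two observation schemes need not be smooth or comparable, and they may depend on the prices. We show that the minimax rate is exactly $(\log n)^{-1/2}$. The upper bound is attained by a Hayashi-Yoshida type sum whose overlapping intervals are found from the prices. The lower bound already holds for deterministic, comparable schemes without noise. As a by-product, the covariation of two continuous local martingales is a universal function of their Dambis-Dubins-Schwarz Brownian motions, which gives the converse of Knight's theorem.

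## 1 Introduction

High-frequency estimators of covariation face two obstacles: recorded prices contain microstructure noise, and different assets trade at different moments. The usual model is

$$Y^k_i=X^k_{t^k_i}+\varepsilon^k_i,\qquad i=1,\dots,n_k,\quad k=1,2, \tag{1.1}$$

where $X=(X^1,X^2)$ is a continuous semimartingale on $[0,1]$ and the sample sizes are of order $n$. The target is $\Gamma=[X^1,X^2]_1$.

When the times $t^k_i$ are recorded, the problem is well understood. Hayashi and Yoshida [HY] sum the products of those increments whose time intervals overlap. Christensen, Podolskij and Vetter [CPV], building on [CKP], apply this rule to local averages formed in tick time. They prove a stable central limit theorem at the rate $n^{-1/4}$ for schemes $t^k_i=f_k^{-1}(i/n_k)$, where $f_k'$ is continuous and bounded above and below. We refer to [Bi] and [BHMR] for optimality, and to [Ko1] and [PM] for random and endogenous times.

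A feature of the estimator in [CPV] suggests our question. Its local averages are computed from each series separately and use only the order of the observations. The times enter in a single place, the indicator of overlap. Can this last piece of synchronization be dispensed with, and at what cost?

Imperfect timing has been studied in two main forms: (a) rounded time stamps [CA], and (b) an unknown constant lag [HRY], [Ko2]. In both, the alignment of the series is known up to a small error or a single parameter. Here it is an arbitrary unknown monotone curve, which may react to the prices. We prove the following.

(i) If each series has bounded drift and volatility in its own tick time, then $\Gamma$ can be estimated with error $O((\log n)^{-1/2})$. This holds uniformly over all alignments, and allows leverage, endogenous sampling and dependent noise.

(ii) No estimator has a better rate, even without noise and for deterministic comparable schemes.

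(iii) Two continuous local martingales with infinite brackets have independent Dambis-Dubins-Schwarz Brownian motions if and only if they are orthogonal. The "if" part is Knight's theorem [Kn].

The closest work in method concerns the detection of a path with a constant positive mean in a lattice of independent Gaussian variables [ACHZ], [CZ]. The idea of iterating a quadratic statistic which draws on logarithmically many scales is due to Chatterjee and Zeitouni [CZ], who were motivated by [La]. Our problem differs in several respects. The array of products is generated by only two sequences. The signal has no fixed sign. Both the signal and the path can depend on the past noise, and we need an estimate rather than a test. The device which handles the dependence is the use of exponential filters: the product of two such filters is damped according to the *sum* of the two clocks, and this sum can be taken as the time variable.

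Our lower bound follows the general strategy of [ACHZ] and [BPP], which is to find random paths that rarely intersect. The intersections are counted by a local nondeterminism argument in the spirit of [Be].

Section 2 contains the assumptions and the estimator, and Section 3 the main results. The proofs are given in Section 4, except for one Gaussian computation, which forms the Appendix in Section 5.

## 2 The set up

Let $X$ be defined on a filtered probability space satisfying the usual conditions, and let $D^k$ be the finite variation part of $X^k$. The times $0\le t^k_1<\dots<t^k_{n_k}\le1$ and their number may be random. We write $N^k_t=\#\{i:t^k_i\le t\}$. The statistician sees only the two sequences $(Y^1_i)$ and $(Y^2_i)$, and knows $n$ and two constants $M\ge3$ and $\gamma\in(0,1/2]$.

*Assumption (A):* For $k=1,2$ there is a continuous, nondecreasing, adapted process $A^k$ with $A^k_0=0$ and $A^k_1\le1$ such that the following conditions hold.

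- (A1) (*Bounded characteristics in tick time*) $d[X^k]_t+|dD^k_t|\le M\,dA^k_t$.
- (A2) (*Counting of ticks*) With probability at least $1-M/\log n$, we have $\sup_t|N^k_t/n-A^k_t|\le n^{-\gamma}$.
- (A3) (*Noise*) With probability at least $1-M/\log n$, every average of $\lceil\sqrt n\rceil$ consecutive variables $\varepsilon^k_i$ is at most $n^{-\gamma}$ in absolute value.

The clocks $A^1$ and $A^2$ are unknown, and no condition links them. For an Itô semimartingale with bounded coefficients, the schemes of [CPV] are covered by $A^k=(n_k/n)f_k$. So are, for $\gamma<1/2$, point processes with a predictable intensity between $cn$ and $n$, by Doob's inequality. Condition (A3) holds for $\gamma<1/8$ and large $n$ if the noise is centered and $m$-dependent with bounded eighth moments. It does not require independence from $X$.

We construct the estimator in three steps, for large $n$. After multiplying the data by $(2M)^{-1/2}$, we may and do assume that $d[X^k]\le dA^k/2$. The final estimate is to be multiplied by $2M$.

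*Step 1 (Pre-averaging).* For $x\in[0,1]$, let $\overline Y^k(x)$ be the mean of the $\lceil\sqrt n\rceil$ consecutive observations of series $k$ whose indices are closest to $nx$. If there are not that many, put $\overline Y^k=0$. Generate independent Brownian motions $B^1,B^2$ with variance $1/2$ per unit of time, and set

$$\widehat Z^k(x)=\overline Y^k(x)-\overline Y^k(0)+B^k(x).$$

The Brownian motions serve only to remove the drift in the proof.

*Step 2 (Amplification).* Let $K$ be the largest power of two not exceeding $(\gamma/200)\log_2n$. Put

$$L=\lceil\log_2\log_2K\rceil,\qquad p=2^L,\qquad h_m=32^{-m}K,\qquad \delta_m=2^{-32h_m}\qquad(0\le m\le L).$$

Thus $\log_2K\le p<2\log_2K$ and $\delta_{m+1}=2^{-h_m}$. Fix $m<L$ and write $h=h_m$, $\delta=\delta_m$. For $s\in S_m=\{2h,\dots,4h\}$ define

$$w_s=h^{-2}(3h-s)\quad(s<3h),\qquad w_s=h^{-2}2^{-(s-3h)/2}\quad(s\ge3h). \tag{2.1}$$

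These weights satisfy $w_s\le1/h$ and $1/2\le\sum_sw_s\le1$.

Let $U$ be a path in a Euclidean space, with $U(x)=0$ for $x\le0$. For $x\in(j\delta,(j+1)\delta]$ put $x^-=(j-1)\delta$ and

$$F_sU(x)=\sum_{0\le i<\delta_{m+1}/(2\delta)}e^{-2^si\delta}\,\big(U(x^--i\delta)-U(x^--(i+1)\delta)\big).$$

We then define a path in a larger Euclidean space by

$$\mathcal S_mU(x)=\Big((w_s2^s)^{1/2}\int_0^xF_sU(z)\otimes dU(z)\Big)_{s\in S_m}. \tag{2.2}$$

The integrand is a step function, so the integral is a finite sum. Set $\widehat U^k_0=\widehat Z^k$ and $\widehat U^k_{m+1}=\mathcal S_m\widehat U^k_m$. So far the two series have been processed separately.

*Step 3 (Hayashi-Yoshida type sum).* Divide $(0,1]^2$ into *big squares* of side $\Lambda=K^{-6}$, and these into *small squares* of side $\lambda=K^{-7}$. For a small square $Q=(x-\lambda,x]\times(y-\lambda,y]$ put

$$\widehat T(Q)=\big\langle \widehat U^1_L(x)-\widehat U^1_L(x-\lambda),\ \widehat U^2_L(y)-\widehat U^2_L(y-\lambda)\big\rangle .$$

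Let $\vartheta_0=(\kappa/K)^{p/2}$, where $\kappa$ is a universal constant fixed in Section 4.1.4. Draw $\vartheta$ uniformly from $[2\vartheta_0,3\vartheta_0]$, independently of everything else. We call $Q$ *flagged* if $|\widehat T(Q)|>\vartheta$. A big square is flagged if it contains a flagged small square.

Retain a flagged big square if it is among the first $K$ flagged ones in its row and among the first $K$ in its column. In each retained square, *select* the lexicographically first flagged small square $Q$. Let $(x_Q,y_Q)$ and $(\bar x_Q,\bar y_Q)$ be the upper right corners of $Q$ and of its big square, and form

$$\sum_{Q\text{ selected}}\big(\widehat Z^1(\bar x_Q)-\widehat Z^1(x_Q)\big)\big(\widehat Z^2(\bar y_Q)-\widehat Z^2(y_Q)\big). \tag{2.3}$$

The estimator $\widehat\Gamma_n$ is obtained by truncating (2.3) to $[-1,1]$ and averaging over $B^1,B^2,\vartheta$. It is a function of the data alone.

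## 3 The asymptotic theory

Our main result is the following risk bound.

**Theorem 3.1** *There are constants $C$ and $n_0$, depending only on $M$ and $\gamma$, such that under Assumption (A)*

$$\mathbb E|\widehat\Gamma_n-\Gamma|\le\frac{C}{\sqrt{\log n}},\qquad n\ge n_0 .$$

The rate cannot be improved, even in a much smaller class. Put $\nu=\lfloor n/2\rfloor$, and let $\mathcal P_n$ consist of the models which satisfy (A) and have the following properties:

- There is no drift and no noise, and $X_0=0$.
- The spot covariance matrix is deterministic, with eigenvalues in $[1/4,2]$.
- We have $n_1=n_2=\nu$ and $t^1_i=i/\nu$. The times $t^2_i$ are deterministic, with spacings in $[2/(3\nu),2/\nu]$.

**Theorem 3.2** *There is a constant $c>0$ such that, for all large $n$,*

$$\inf_{\widetilde\Gamma}\ \sup_{\mathcal P_n}\ \mathbb E|\widetilde\Gamma-\Gamma|\ge\frac{c}{\sqrt{\log n}},$$

*where the infimum runs over all, possibly randomized, estimators based on the two sequences. Hence the minimax risk under Assumption (A) is of exact order $(\log n)^{-1/2}$.*

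Since Theorem 3.1 allows arbitrary adapted clocks, it has a consequence for martingale theory. Let $X^1,X^2$ be continuous local martingales in one filtration, with $X^k_0=0$ and $[X^k]_\infty=\infty$. Put $\tau^k(x)=\inf\{t:[X^k]_t>x\}$, and let $\beta^k(x)=X^k_{\tau^k(x)}$ be the Dambis-Dubins-Schwarz Brownian motions.

**Corollary 3.3** *There is a Borel map $\Phi:C[0,1]^2\to\mathbb R$ such that, for every such pair and all $x,y\in[0,1]$,*

$$[X^1,X^2]_{\tau^1(x)\wedge\tau^2(y)}=\Phi\big(\beta^1(\cdot\wedge x),\beta^2(\cdot\wedge y)\big)\qquad a.s.$$

*Moreover, $\beta^1$ and $\beta^2$ are independent if and only if $[X^1,X^2]\equiv0$.*

A partial converse of Knight's theorem, for pure martingales, appears among the exercises of [RY, Chapter V].

**Remark 3.4** (The value of time stamps) By cubic interpolation, the schemes in Theorem 3.2 have the form $f_k^{-1}(i/n_k)$ with $f_k\in C^1$ and $1/4\le f_k'\le2$. As usual in minimax bounds, $f_2$ depends on $n$. These schemes are comparable in the sense of [CPV], so the rate $n^{-1/4}$ is available under noise when the times are known. The lower bound persists if independent iid noise is added to each series, because the statistician could add it himself. Thus losing the times changes the rate from $n^{-1/4}$ to $(\log n)^{-1/2}$. Once they are lost, noise, endogeneity and lack of comparability affect only the constant.

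**Remark 3.5** (How the amplification works) Roughly speaking, each application of (2.2) squares the covariation density $\rho$, whatever the alignment. It also spreads the variance over about $K$ times as many directions as a plain tensor square would. After $L$ steps, $\widehat T(Q)/\lambda$ has a signal of order $\rho^p$ and a noise of order $K^{-(p-1)/2}$, up to factors $C^p$. Since $K^{1/p}\le2$, the signal dominates when $|\rho|$ exceeds a constant multiple of $K^{-1/2}$.

**Remark 3.6** (Scope) In higher dimensions the estimator can be applied to each pair of coordinates. Its tuning constants are chosen to keep the proof short and are not meant for practical sample sizes. We do not determine the sharp constant in the minimax risk.

## 4 Proofs

Throughout, $c$ and $C$ are positive constants which depend at most on $M$ and $\gamma$, and $n$ is large. In particular, constants never depend on $m$ or on the dimension of the paths. In Sections 4.1.2–4.1.5 they are universal. We write $|\cdot|$ for Euclidean norms and

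$$\|U\|=\sup_{x\ne y}\frac{|U(x)-U(y)|}{|x-y|^{1/4}} .$$

Put $\epsilon=e^{-\sqrt K}$. Since $h_m\ge K/(2\log_2K)^5$, for each fixed $C$ we have

$$K^C2^{-h_m/2}\le\epsilon\quad(m\le L),\qquad K^{Cp}\epsilon\to0. \tag{4.1}$$

We use one dimension-free inequality (see [KS]). If a continuous martingale $V$ in a Euclidean space starts at $0$ and the trace of its bracket is at most $b$, then

$$\mathbb E\big[\exp(c\sup|V|^2/b)\,\big|\,\mathcal F_0\big]\le2. \tag{4.2}$$

Next we compare $F_s$ with an exact exponential filter. Let $\mathsf e$ be an auxiliary exponential variable with mean $2^{-s}$, and set $O_sU(x)=\mathbb E_{\mathsf e}[U(x)-U(x-\mathsf e)]$. For a continuous semimartingale $U$ we have

$$dO_sU=-2^sO_sU\,dx+dU. \tag{4.3}$$

**Lemma 4.1** *For $s\in S_m$ we have*

$$|O_sU|\le2^{-s/4}\|U\|,\qquad \|O_sU\|\le2\|U\|,\qquad |F_sU-O_sU|\le C2^{-8h_m}\|U\|.$$

*Moreover, $|F_sU|\le2\max_j|U(j\delta_m)|$.*

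*Proof:* The first two bounds follow from the definition. Summation by parts gives $F_sU(x)=\mathbb E_{\mathsf e}[U(x^-)-U(x^--\mathsf e')]$, where $\mathsf e'=\min(\delta_m\lceil\mathsf e/\delta_m\rceil,\delta_{m+1}/2)$. This proves the last bound. For the third, note that $|x-x^-|\le2\delta_m$, and that $|\mathsf e-\mathsf e'|\le\delta_m$ except with probability at most $\exp(-2^{h_m-1})$. $\Box$

### 4.1 Proof of Theorem 3.1

The proof has four parts.

(i) In Section 4.1.1 we pass to error-free martingale paths whose clocks add up to $t$.

(ii) In Sections 4.1.2 and 4.1.3 we show that amplification reduces the noise and at least squares the covariation.

(iii) In Sections 4.1.4 and 4.1.5 we deduce that little covariation is missed, and that the selection creates no bias.

(iv) In Section 4.1.6 we return to the actual data.

#### 4.1.1 Reduction to martingales

Extend time to $[0,2]$, keeping $X$ constant after time $1$ and letting $A^k$ run linearly from $A^k_1$ to $1$. Put $\tau^k(x)=\inf\{t:A^k_t>x\}\wedge2$ and $\mathsf X^k(x)=X^k_{\tau^k(x)}-X^k_0$. By (A1), $\mathsf X^k$ is continuous and $X^k=X^k_0+\mathsf X^k\circ A^k$. Define

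$$Z^k=\mathsf X^k+B^k .$$

Enlarge the filtration by $\vartheta$ at time $0$, and by the processes $B^k\circ A^k$. These are continuous martingales with brackets $A^k/2$. They are orthogonal to each other and to $X$, whose decomposition is unchanged.

Write $dD^k=\alpha^k\,dA^k$ with $\alpha^k$ bounded and predictable. Let $\widetilde{\mathbb P}$ have as its density the stochastic exponential of $-2\sum_k\int\alpha^k\,d(B^k\circ A^k)$. By Girsanov's theorem, the processes $Z^k\circ A^k$ are $\widetilde{\mathbb P}$-martingales. They satisfy $d[Z^k\circ A^k]\le dA^k$, and their covariation is $[X^1,X^2]$. The exponent has a bounded bracket, so

$$\mathbb E|V|\le C(\widetilde{\mathbb E}V^2)^{1/2}\quad\text{for every random variable }V. \tag{4.4}$$

Until the end of Section 4.1.5 we work under $\widetilde{\mathbb P}$ and omit the tilde.

Finally, change time by the right-continuous inverse of $A^1+A^2$. The clocks and the martingales above are constant wherever this sum is constant. They therefore remain continuous, and we may assume that

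$$A^1_t+A^2_t=t,\qquad 0\le t\le2. \tag{4.5}$$

We keep the notation $\tau^k$ for the inverse clocks. Put $\mathcal G^k_x=\mathcal F_{\tau^k(x)}$, with $\mathcal G^k_x=\mathcal G^k_0$ for $x<0$. Then $Z^k$ is a $\mathcal G^k$-martingale with $d[Z^k]\le dx$.

The covariation of $Z^1\circ A^1$ and $Z^2\circ A^2$ has a density $\rho_0$, and $\Gamma=\int_0^2\rho_0\,dt$. By the Kunita-Watanabe inequality, $|\rho_0|\le1$ and

$$\int_t^{t'}|\rho_0|\,du\le(A^1_{t'}-A^1_t)^{1/2}(A^2_{t'}-A^2_t)^{1/2}. \tag{4.6}$$

#### 4.1.2 Bounds for the amplified processes

We apply Step 2 to $Z^k$, with a truncation that will rarely be active. The index $k$ is dropped where possible. We define $U_m=\int G_m\,dZ$ recursively, starting from $G_0=1$ and $b_0=1$. Given $U_m$, put

$$R_m(x)=\sum_{s\in S_m}2^s|F_sU_m(x)|^2,\qquad b_{m+1}=C_*b_m^2,$$

$$G_{m+1}(x)=1_{\{R_m(x)\le C_*b_mh_m\}}\Big((w_s2^s)^{1/2}F_sU_m(x)\otimes G_m(x)\Big)_{s\in S_m}.$$

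If the indicator never vanishes, then $U_{m+1}=\mathcal S_mU_m$. Since $w_s\le1/h_m$, we always have $|G_m|^2\le b_m\le K^C$. By (4.2) and Kolmogorov's criterion, $\mathbb E\|U_m\|^2\le Cb_m$.

**Lemma 4.2** *For a sufficiently large universal constant $C_*$ the following statements hold.*

*(a) $\mathbb P(\sup_xR_m(x)>C_*b_mh_m)\le2^{-h_m}$ and $\mathbb E\sup_xR_m(x)\le Cb_mh_m$.*

*(b) There are numbers $\theta_m$ and a universal constant $C_0\ge1$ such that, for all vectors $a$,*

$$\mathbb E[\langle a,G_m(x)\rangle^2\mid\mathcal G_{x-\delta_m}]\le\theta_m|a|^2,\qquad \frac{\theta_mb_m}{h_m}\le v_m:=\Big(\frac{C_0}{K}\Big)^{2^m}.$$

*Proof:* Write $h=h_m$. The variable $F_sU_m(x)$ is an integral with respect to $dU_m(z)$. Its integrand is deterministic, is supported in $[x^--\delta_{m+1}/2,x^-]$, and is bounded by $2e^{-2^s(x^--z)}$.

(a) Fix $x$ and split the range of the lag $x^--z$ into intervals indexed by $j\in S_m$. We take $(2^{-j-1},2^{-j}]$, except that the interval for $j=4h$ is extended to $0$ and the one for $j=2h$ to $\infty$. Let $F_{s,j}$ be the part of $F_sU_m(x)$ coming from the $j$th interval. The trace of its bracket is at most $Cb_m2^{-s-|s-j|}$.

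By (4.2), the variable $V_{s,j}=2^{s+|s-j|}|F_{s,j}|^2/b_m$ satisfies $\mathbb E[e^{cV_{s,j}}\mid\text{past}]\le2$, where the past ends at the start of the corresponding range of $z$. Since $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$, Jensen's inequality gives the same bound for $V_j=\frac16\sum_s2^{-|s-j|/2}V_{s,j}$.

The Cauchy-Schwarz inequality yields $R_m(x)\le36b_m\sum_jV_j$. Successive conditioning therefore gives $\mathbb E\exp(cR_m(x)/(36b_m))\le2^{2h+1}$. As $R_m$ is a step function with $2^{32h}$ steps,

$$\mathbb P\big(\sup_xR_m(x)>yb_mh\big)\le2^{34h+1}e^{-cyh/36},\qquad y>0.$$

Here $c$ does not depend on $C_*$, and both claims follow.

(b) Take $\theta_0=1$, and suppose that the conditional bound holds for $m$. Write $a=(a_s)$ with matrices $a_s$. Then

$$|\langle a,G_{m+1}(x)\rangle|\le|\langle y,G_m(x)\rangle|,\qquad y=\sum_s(w_s2^s)^{1/2}a_s^{\top}F_sU_m(x).$$

The vector $y$ is $\mathcal G_{x-\delta_m}$-measurable. It has the form $\int P(z)\,dU_m(z)$ for a deterministic matrix function $P$ with

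$$\int|P(z)|^2dz\le\frac Ch\sum_{s,s'}\frac{2^{(s+s')/2}}{2^s+2^{s'}}|a_s||a_{s'}|\le\frac Ch|a|^2 .$$

On the support of $P$ we have $z-\delta_m\ge x-\delta_{m+1}$. Apply the induction hypothesis first to $y$ and then to the rows of $P(z)$. This gives

$$\mathbb E[\langle a,G_{m+1}(x)\rangle^2\mid\mathcal G_{x-\delta_{m+1}}]\le\theta_m\,\mathbb E[|y|^2\mid\mathcal G_{x-\delta_{m+1}}]\le\frac{C\theta_m^2}{h_m}|a|^2 .$$

So we may take $\theta_{m+1}=C\theta_m^2/h_m$. The numbers $u_m=\theta_mb_m/h_m$ then satisfy $u_0=1/K$ and $u_{m+1}=C_0u_m^2$, with $C_0=32CC_*\ge1$. Hence $u_m\le v_m$. $\Box$

Let $\Omega_0$ be the event that no truncation occurs and that $\|U^k_m\|\le Kb_m^{1/2}$ for $k=1,2$ and all $m\le L$. We have $\mathbb P(\Omega_0^c)\le C/K$.

The next lemma extends part (b) to vectors generated by the other series. It also holds with the two series interchanged.

**Lemma 4.3** *Let $V$ be a continuous process on $[0,1]$ such that $V(0)=0$ and $V(A^1_t)$ is $(\mathcal F_t)$-adapted. Then*

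$$\mathbb E\int_0^2\langle V(A^1_t),G^2_m(A^2_t)\rangle^2dA^2_t\le2\theta_m\mathbb E\int_0^2|V(A^1_t)|^2dA^2_t+2b_m\delta_m^{1/2}\,\mathbb E\|V\|^2 .$$

*Proof:* Put $\psi(x)=A^1_{\tau^2(x)}$, with $\psi(x)=0$ for $x<0$. The left side equals $\mathbb E\int_0^1\langle V(\psi(x)),G^2_m(x)\rangle^2dx$.

The vector $V(\psi(x-\delta_m))$ is $\mathcal G^2_{x-\delta_m}$-measurable, so Lemma 4.2(b) applies to it and gives the first term. It differs from $V(\psi(x))$ by at most $\|V\|(\psi(x)-\psi(x-\delta_m))^{1/4}$. Since $\psi$ is nondecreasing with values in $[0,1]$, we have $\int_0^1(\psi(x)-\psi(x-\delta_m))\,dx\le\delta_m$. Jensen's inequality now gives the second term. $\Box$

#### 4.1.3 The amplification inequality

The trace of the covariation of $U^1_m\circ A^1$ and $U^2_m\circ A^2$ has the density

$$\rho_m(t)=\langle G^1_m(A^1_t),G^2_m(A^2_t)\rangle\,\rho_0(t),\qquad|\rho_m|\le b_m .$$

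For a rectangle $Q$ let $\Delta_Q=\{t:(A^1_t,A^2_t)\in Q\}$, and call $Q$ *visited* if $\Delta_Q\ne\emptyset$. For a small square, $\Delta_Q$ is a predictable interval of length at most $2\lambda$. The visited small squares are totally ordered coordinatewise, and there are at most $2/\lambda$ of them. Put

$$c_m(Q)=\frac1\lambda\int_{\Delta_Q}\rho_m\,dt .$$

**Proposition 4.4** *For $m<L$ there are random variables $\Xi_m(Q)\ge0$ such that*

$$c_m(Q)^2\le C\max\big(|c_{m+1}(Q)|,\Xi_m(Q)\big)\ \text{ on }\Omega_0,\qquad\mathbb E\Big[\lambda\sum_{Q\text{ visited}}\Xi_m(Q)\Big]\le Cv_m .$$

*Proof:* Write $h=h_m$, $O^k_s(t)=O_sU^k_m(A^k_t)$ and $P_s=\langle O^1_s,O^2_s\rangle$. By the definition of $G_{m+1}$ and Lemma 4.1, on $\Omega_0$ we have

$$\Big|\rho_{m+1}-\rho_m\sum_sw_s2^sP_s\Big|\le K^C2^{-4h},\qquad|P_s|\le K^C2^{-h}. \tag{4.7}$$

Itô's formula, together with (4.3) and (4.5), gives

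$$dP_s=-2^sP_s\,dt+\rho_m\,dt+d\mu_s, \tag{4.8}$$

where $\mu_s$ is the martingale with $d\mu_s=\langle O^1_s,d(U^2_m\circ A^2)\rangle+\langle O^2_s,d(U^1_m\circ A^1)\rangle$. The damping in (4.8) is deterministic, although the individual clocks are not.

Put $\sigma_s^2=2^s\,\mathbb E[\mu_s]_2$. Lemma 4.3, followed by Lemmas 4.1 and 4.2(a), yields

$$\sum_s\sigma_s^2\le C\theta_m\sum_k\mathbb E\sup_xR^k_m(x)+C\epsilon\le Ch^2v_m . \tag{4.9}$$

Now fix $Q$. Set $\rho=\rho_m1_{\Delta_Q}$ and

$$\xi(t)=\sum_sw_s2^s\int_{\Delta_Q\cap[0,t]}e^{-2^s(t-u)}d\mu_s(u),\qquad t\in\mathbb R .$$

Solve (4.8) from the left end of $\Delta_Q$ and insert the solution into (4.7). The initial values contribute at most $K^C2^{-h}$ to $\int_{\Delta_Q}\rho_{m+1}\,dt$. In the rest of this proof a hat denotes the Fourier transform. By Plancherel's theorem we obtain, on $\Omega_0$,

$$\Big|\lambda c_{m+1}(Q)-\mathcal E-\int\rho\,\xi\,dt\Big|\le K^C2^{-h}, \tag{4.10}$$

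where

$$\mathcal E=\frac1{2\pi}\int|\hat\rho(\omega)|^2W(\omega)\,d\omega,\qquad W(\omega)=\sum_s\frac{w_s4^s}{4^s+\omega^2}.$$

The form $\mathcal E$ controls $c_m(Q)$. Indeed, $2^s\ge1/\lambda$ implies $1/W(\omega)\le2(1+\lambda^2\omega^2)$. Let $\chi$ be the trapezoid which equals $1$ on $\Delta_Q$ and vanishes at distance $\lambda$ from it. Then

$$\lambda^2c_m(Q)^2=\Big(\int\rho\chi\Big)^2\le2\mathcal E\int(\chi^2+\lambda^2\chi'^2)\le C\lambda\mathcal E . \tag{4.11}$$

It also controls the cross term. Put $\eta=w_{4h}\le2^{-h/2}$ and $\mathcal N(Q)=\frac1{2\pi}\int|\hat\xi|^2/(W+\eta)\,d\omega$. Pathwise,

$$\Big|\int\rho\,\xi\,dt\Big|\le\frac12\Big(\mathcal E+\eta\int\rho^2dt+\mathcal N(Q)\Big).$$

Together with (4.1), (4.10) and (4.11), this proves the first assertion with $\Xi_m(Q)=\mathcal N(Q)/\lambda+\epsilon$.

It remains to bound $\mathbb E\sum_Q\mathcal N(Q)$. Let $2^j\le|\omega|<2^{j+1}$ with $j\in\mathbb Z$. We have

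$$\hat\xi(\omega)=\sum_s\frac{w_s2^s}{2^s+i\omega}\int_{\Delta_Q}e^{-i\omega u}d\mu_s(u).$$

The sets $\Delta_Q$ are predictable and disjoint. Minkowski's inequality and the Itô isometry therefore give

$$\Big(\mathbb E\sum_Q|\hat\xi(\omega)|^2\Big)^{1/2}\le2^{-j/2}\sum_sw_s2^{-|s-j|/2}\sigma_s . \tag{4.12}$$

We now use the shape of the weights. Extend (2.1) to all $s>4h$, put $w_s=0$ for $s<2h$, and let $\bar w_j=\sum_{i\ge j}w_i$. Then $W(\omega)+\eta\ge c\bar w_j$. Moreover, $\bar w_j$ is of order $h^{-2}(1+3h-j)^2$ for $2h\le j\le3h$, and of order $w_j$ for $j\ge3h$. Hence, for $s\in S_m$,

$$w_s^2\le Ch^{-2}\bar w_s\le Ch^{-2}2^{|s-j|/2}\bar w_j\le Ch^{-2}2^{|s-j|/2}\big(W(\omega)+\eta\big).$$

Insert this into (4.12) and integrate over $\omega$. By Young's inequality and (4.9),

$$\mathbb E\sum_Q\mathcal N(Q)\le\frac C{h^2}\sum_j\Big(\sum_s2^{-|s-j|/4}\sigma_s\Big)^2\le\frac C{h^2}\sum_s\sigma_s^2\le Cv_m .$$

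Since $\epsilon\le v_m$, the second assertion follows. $\Box$

#### 4.1.4 The flagged squares

Define $T(Q)$ like $\widehat T(Q)$, with $U^k_L$ in place of $\widehat U^k_L$. In this section and the next, flags refer to $T(Q)$.

By integration by parts, $T(Q)-\lambda c_L(Q)$ is a sum of two stochastic integrals. For $Q=(x-\lambda,x]\times(y-\lambda,y]$, apply Lemma 4.3 to $V(z)=U^1_L(z\wedge x)-U^1_L(z\wedge(x-\lambda))$, and argue symmetrically for the other integral. This gives

$$\mathbb E\big(T(Q)-\lambda c_L(Q)\big)^2\le C\theta_Lb_L+C\epsilon\le CK(C_0/K)^p .$$

Choose $\kappa=2^{16}C_0$. There are $K^{14}$ small squares, and $2^p\ge K$. By Chebyshev's inequality, the event

$$\Omega_1=\Omega_0\cap\big\{|T(Q)-\lambda c_L(Q)|\le\vartheta_0\text{ for all }Q\big\}$$

satisfies $\mathbb P(\Omega_1^c)\le C/K$.

**Lemma 4.5** *On $\Omega_1$ every flagged square is visited. Moreover,*

$$\mathbb E\Big[1_{\Omega_1}\Big(\lambda\sum_{Q\text{ not flagged}}|c_0(Q)|\Big)^2\Big]\le\frac CK .$$

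*Proof:* If $Q$ is not visited, then all $c_m(Q)$ vanish. This gives the first claim.

Let $Q$ be visited but not flagged. On $\Omega_1$ we have $|c_L(Q)|\le4K^7\vartheta_0$, so that $|c_L(Q)|^{1/p}\le CK^{-1/2}$. We iterate Proposition 4.4. The exponents of the constant add up to less than one, and therefore

$$|c_0(Q)|\le C\max\Big(|c_L(Q)|^{1/p},\ \max_{m<L}\Xi_m(Q)^{2^{-m-1}}\Big)\le\frac C{\sqrt K}\Big(1+\sum_{m<L}\frac{\Xi_m(Q)}{2^{2^m}v_m}\Big)^{1/2}.$$

In the last step we used $(2^{2^m}v_m)^{2^{-m-1}}=(2C_0/K)^{1/2}$. Now sum over the at most $2/\lambda$ visited squares, and apply the Cauchy-Schwarz inequality and the bound on the expectation in Proposition 4.4. $\Box$

#### 4.1.5 The error of the sum

Let $\Gamma^*$ be the sum (2.3) computed from $Z^1,Z^2$, where only those flagged squares that are visited take part in the selection. On $\Omega_1$ this restriction has no effect.

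Put $t_Q=\tau^1(x_Q)\vee\tau^2(y_Q)$. Whether $Q$ is visited and flagged is known at the stopping time $t_Q$. The visited squares are totally ordered, so the selection of $Q$ depends only on squares that are coordinatewise below or equal to $Q$. Hence $\{Q\text{ selected}\}\in\mathcal F_{t_Q}$.

With $Q^+=(x_Q,\bar x_Q]\times(y_Q,\bar y_Q]$, integration by parts gives

$$\Gamma^*=\sum_{Q\text{ selected}}\int_{\Delta_{Q^+}}\rho_0\,dt+\sum_{k=1}^2\int_0^2H^k_t\,d(Z^k\circ A^k)_t . \tag{4.13}$$

Here

$$H^1_t=\sum_{Q\text{ selected}}1_{\{x_Q<A^1_t\le\bar x_Q\}}\big(Z^2(A^2_t\wedge\bar y_Q)-Z^2(A^2_t\wedge y_Q)\big),$$

and $H^2$ is defined symmetrically. Each summand vanishes for $t\le t_Q$, so $H^k$ is predictable. By the retention rule, at most $K$ summands are non-zero at any time. Thus $|H^1|\le K\Lambda^{1/4}\|Z^2\|=K^{-1/2}\|Z^2\|$, and likewise for $H^2$. The stochastic integrals in (4.13) therefore have second moments at most $C/K$.

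The first sum in (4.13) differs from $\Gamma$ by the covariation accumulated during three kinds of periods.

(a) *Time spent in a big square before a flagged small square of it is entered.* This includes all the time spent in big squares without flags. These periods are unions of sets $\Delta_Q$ with $Q$ not flagged, so Lemma 4.5 applies.

(b) *Time spent in a big square after its first flagged square $Q$ is entered, but outside $Q^+$.* During this time the curve $(A^1,A^2)$ lies in one of two strips of width $\lambda$ and length $\Lambda$. At most $2/\Lambda$ big squares are visited. By (4.6), the total contribution is at most $4(\lambda/\Lambda)^{1/2}=4K^{-1/2}$.

(c) *The remaining time in flagged big squares that are not retained.* Such a square lies in a row or column with $\ell>K$ visited big squares. By (4.6), that whole row or column contributes at most $\Lambda\sqrt\ell\le\Lambda\ell K^{-1/2}$. Summing over rows and columns gives at most $4K^{-1/2}$.

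We conclude that

$$\widetilde{\mathbb E}\big[1_{\Omega_1}(\Gamma^*-\Gamma)^2\big]\le C/K,\qquad\widetilde{\mathbb P}(\Omega_1^c)\le C/K. \tag{4.14}$$

#### 4.1.6 The observation errors and the final bound

We return to $\mathbb P$ and to the original time. On the event in (A2), every observation used in $\overline Y^k(x)$ is taken at a time $t$ with $|A^k_t-x\wedge A^k_1|\le Cn^{-\gamma}$. If $n_k<\lceil\sqrt n\rceil$, then $A^k_1\le Cn^{-\gamma}$ instead. The path $\mathsf X^k$ is constant after $A^k_1$. In either case, on the event in (A3) we get

$$\sup_x|\widehat Z^k(x)-Z^k(x)|\le C(1+\|\mathsf X^k\|)\,n^{-\gamma/4}.$$

Since $\mathbb E\|\mathsf X^k\|^2\le C$, this is at most $n^{-\gamma/5}\le2^{-40K}$ for both $k$ on an event $\Omega_2$ with $\mathbb P(\Omega_2^c)\le C/K$.

On the grid $\delta_m\mathbb Z$, the path $\mathcal S_mU$ is a sum of at most $2^{32h_m}$ bilinear expressions in the grid values of $U$. By Lemma 4.1, each has norm at most $C2^{2h_m}$ with respect to the maximum norm. On $\Omega_0$ we have $U_{m+1}=\mathcal S_mU_m$ and $\sup|U_m|\le K^C\le2^{h_m}$. Hence step $m$ multiplies an error of size at most $1$ by at most $2^{36h_m}$. Since $36\sum_mh_m\le38K$, we obtain

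$$\max_Q|\widehat T(Q)-T(Q)|\le K^C2^{-2K}\le\epsilon\qquad\text{on }\Omega_0\cap\Omega_2 .$$

The threshold $\vartheta$ is independent of the variables $T(Q)$. By (4.1), it lies within $\epsilon$ of some $|T(Q)|$ with probability at most $2K^{14}\epsilon/\vartheta_0\le C/K$. Outside this event, and on $\Omega_1\cap\Omega_2$, the flags based on $\widehat T$ and on $T$ agree. Then (2.3) differs from $\Gamma^*$ by at most $\epsilon$.

As $|\Gamma|\le1$, truncation does not increase the error and bounds it by $2$. By (4.4) and (4.14), the truncated sum has mean absolute error at most $CK^{-1/2}$ under $\mathbb P$. By Jensen's inequality, averaging over $B^1,B^2,\vartheta$ does not increase this error. Since $K\ge c\log n$, the theorem is proved. $\Box$

### 4.2 Proof of Theorem 3.2

The notation in this section and in the Appendix is independent of Section 4.1. We test independence of the two series against a random clock that carries a small correlation.

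#### 4.2.1 The alternatives

Let $\varphi$ be a piecewise linear bijection of $[0,1]$ with slopes in $[1/2,3/2]$. Let $E\subset[0,1]$ be a finite union of intervals, and let $0\le r\le1/4$. Take $t^1_i=i/\nu$, $t^2_i=\varphi^{-1}(i/\nu)$, and the spot covariance matrix

$$\Sigma_t=\begin{pmatrix}1&r1_E(t)\\ r1_E(t)&\varphi'(t)\end{pmatrix}.$$

This model belongs to $\mathcal P_n$, with $A^1_t=\nu t/n$ and $A^2_t=\nu\varphi(t)/n$. Its covariation is $\Gamma=r|E|$.

After multiplication by $\sqrt\nu$, the increments of each series form a standard normal vector. With $I_i=((i-1)/\nu,i/\nu]$, the cross-covariance matrix of these vectors is $r\mathsf C$, where

$$\mathsf C_{ij}=\nu\,\big|\{t\in E\cap I_i:\varphi(t)\in I_j\}\big| .$$

The row sums of $\mathsf C$ are at most $1$ and its column sums at most $2$. Its operator norm is therefore at most $\sqrt2$. Let $\mathbb P_0$ be the law of the data for $r=0$.

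We now choose $(\varphi,E)$ at random. Let $N=2^J$ satisfy $\nu\le N<2\nu$. For a dyadic interval $I$, let $\mathsf h_I$ be $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. With independent standard normal variables $\zeta_I$ and a small constant $c_0>0$, put

$$g(t)=\frac{c_0}{\sqrt J}\sum_{|I|>1/N}\zeta_I\int_0^t\mathsf h_I(u)\,du . \tag{4.15}$$

Then $g(0)=g(1)=0$ and $\mathbb Eg'(t)^2=c_0^2$ for almost every $t$.

Let $\mathbb G=N^{-1}\mathbb Z\cap[1/3,2/3]$. Call $x\in\mathbb G$ *good* if $|g(y)-g(x)|\le|y-x|/2$ for all $y\in N^{-1}\mathbb Z\cap[0,1]$. Let $E$ be the union of the intervals $(x,x+1/N]$ over the good $x$. Let $\varphi-\mathrm{id}$ interpolate $g$ linearly at $0$, at $1$ and at the good points. Then $\varphi$ has slopes in $[1/2,3/2]$.

By the Hardy-Littlewood inequality, at most $CN\int|g'|$ points of $\mathbb G$ fail to be good. We can therefore fix $c_0$ so that $|E|\ge1/4$ with probability at least $7/8$.

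#### 4.2.2 The second moment

Let $(\tilde g,\tilde\varphi,\tilde E,\tilde{\mathsf C})$ be an independent copy. Denote by $\mathcal L$ and $\tilde{\mathcal L}$ the two likelihood ratios with respect to $\mathbb P_0$. Gaussian integration gives

$$\mathbb E_0[\mathcal L\tilde{\mathcal L}]=\det(\mathrm{Id}-r^2\mathsf C\tilde{\mathsf C}^\top)^{-1}=\exp\Big(\sum_{j\ge1}\frac{r^{2j}}j\operatorname{tr}(\mathsf C\tilde{\mathsf C}^\top)^j\Big). \tag{4.16}$$

The $j$th trace is $\nu^{2j}$ times the volume of a set of points $(t_l,s_l)_{l\le j}\in(E\times\tilde E)^j$. The constraints are that $\varphi(t_l)$ and $\tilde\varphi(s_l)$ share a cell $I_i$, and that $s_l$ and $t_{l+1}$ share a cell, with indices taken cyclically. In particular, $|\varphi(t_l)-\tilde\varphi(t_{l+1})|\le3/\nu$.

Let $t_l$ be the largest of $t_1,\dots,t_j$. By monotonicity,

$$\varphi(t_l)\le\tilde\varphi(t_{l+1})+\tfrac3\nu\le\tilde\varphi(t_l)+\tfrac3\nu,\qquad\tilde\varphi(t_l)\le\varphi(t_{l-1})+\tfrac3\nu\le\varphi(t_l)+\tfrac3\nu .$$

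Now $t_l\in(x,x+1/N]$ for a point $x$ that is good for $g$. Because $s_{l-1}\in\tilde E$, some point within $4/N$ of $x$ is good for $\tilde g$. It follows that $|g(x)-\tilde g(x)|\le C_1/N$ for a universal constant $C_1$. Put

$$\mathcal I=\#\{x\in\mathbb G:|g(x)-\tilde g(x)|\le C_1/N\}.$$

There are $j$ choices for $l$, and $t_l$ ranges over a set of measure at most $\mathcal I/N$. Going round the cycle from $t_l$, each further $s$ is confined to an interval of length at most $2/\nu$, and each further $t$ to one of length $1/\nu$. So the trace is at most $j2^j\mathcal I$, and (4.16) yields

$$\mathbb E_0[\mathcal L\tilde{\mathcal L}]\le e^{4r^2\mathcal I}\le(1+5r^2)^{\mathcal I}.$$

Lemma 5.1 below states that $\mathbb E\binom{\mathcal I}{q}\le(CJ)^q$. Take $r=c_1J^{-1/2}$ with $c_1$ small, and let $\mathbb P_1$ be the mixture of the alternatives. Then

$$\chi^2(\mathbb P_1,\mathbb P_0)\le\sum_{q\ge1}(5CJr^2)^q\le\frac14 ,$$

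so the total variation distance is at most $1/4$. Every estimator therefore satisfies $\mathbb P_0(\widetilde\Gamma\ge r/8)+\mathbb P_1(\widetilde\Gamma<r/8)\ge3/4$.

Under $\mathbb P_0$ we have $\Gamma=0$, while under the prior $\Gamma\ge r/4$ with probability at least $7/8$. Hence, in some model of $\mathcal P_n$, the error is at least $r/8$ with probability at least $1/4$. Since $J\le\log_2n$, the theorem follows. $\Box$

### 4.3 Proof of Corollary 3.3

Stop $X^1$ at $\tau^1(x)$ and $X^2$ at $\tau^2(y)$, and map $[0,\infty]$ onto $[0,1]$. The stopped martingales satisfy (A1) with $M=3$ and with their own brackets as clocks. Their paths in tick time are $\beta^1(\cdot\wedge x)$ and $\beta^2(\cdot\wedge y)$.

Let $\Phi_n$ be the estimator of Section 2 with $\gamma=1/2$, computed from two given paths in place of $\overline Y^1,\overline Y^2$. The proof of Theorem 3.1 applies to the exact paths and bounds the mean absolute error by $C(\log n)^{-1/2}$. Along $n_j=2^{j^4}$ these bounds are summable. So $\Phi=\limsup_j\Phi_{n_j}$ has the stated property.

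Suppose that $\beta^1$ and $\beta^2$ are independent. Their joint law is then the same as when $X$ is a planar Brownian motion, in which case $\Phi$ vanishes almost surely. Hence $[X^1,X^2]$ vanishes at $\tau^1(x)\wedge\tau^2(y)$ for all rational $x,y\le1$. By scaling, this holds for all rational $x,y\ge0$.

Letting $y\to\infty$ and using right-continuity, we find that the covariation vanishes at $\tau^1(x)$ for every $x$. It is constant wherever $[X^1]$ is constant, so it vanishes identically. The reverse implication is Knight's theorem. $\Box$

## 5 Appendix

We prove the bound on intersections used in Section 4.2.2.

**Lemma 5.1** *For all $q\ge1$ we have $\mathbb E\binom{\mathcal I}{q}\le(CJ)^q$.*

*Proof:* The process $g-\tilde g$ has the law of $\sqrt2g$. It therefore suffices to sum

$$\pi(x_1,\dots,x_q)=\mathbb P\big(|g(x_l)|\le C_1/N\text{ for all }l\big)$$

over $x_1<\dots<x_q$ in $\mathbb G$.

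These points divide $[0,1]$ into two outer gaps, each of length at least $1/3$, and inner gaps $[x_l,x_{l+1}]$ of lengths $d_l\le1/3$. Rank the inner gaps by decreasing length, breaking ties from the left, and rank the outer gaps above them. Each inner gap has a nearest higher-ranked gap on either side. We call these its *neighbours*, and the lower-ranked one its *parent*. Let $d_l^*$ be the length of the parent, with $d_l^*=1/3$ for the top inner gap. Both neighbours have length at least $d_l^*\ge d_l$. Put $H_l=\log(1+d_l^*/d_l)$.

Let $\mathcal H_l$ be generated by $g(x_1)$ and by the increments of $g$ over the inner gaps ranked above the $l$th. We claim that

$$\operatorname{Var}\big(g(x_{l+1})-g(x_l)\mid\mathcal H_l\big)\ge c\,d_l^2H_l/J . \tag{5.1}$$

For a function $u$ with $\int_0^1u=0$, put $u_I=|I|^{-1}\int u\,\mathsf h_I$ and $\zeta(u)=\sum_{|I|>1/N}u_I\zeta_I$. For $x<y$ in $N^{-1}\mathbb Z\cap[0,1]$, the Haar expansion of $u$ gives

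$$\operatorname{Cov}\big(\zeta(u),g(y)-g(x)\big)=c_0J^{-1/2}\int_x^yu .$$

Suppose that $u$ also integrates to zero over each gap that enters $\mathcal H_l$. Then $\zeta(u)$ is independent of $\mathcal H_l$, and by the Cauchy-Schwarz inequality the left side of (5.1) is at least

$$\frac{c_0^2}J\cdot\frac{\big(\int_{x_l}^{x_{l+1}}u\big)^2}{\sum_Iu_I^2}. \tag{5.2}$$

To choose $u$, drop the index $l$ from $d_l,d_l^*,H_l$ and start from

$$v(t)=\log_+\frac{d+d^*}{d+\operatorname{dist}(t,[x_l,x_{l+1}])}.$$

This function equals $H$ on the gap, vanishes beyond the two neighbours, and satisfies $\int v\le3d^*$. Its integral over each neighbour is at most $\int_0^{d^*}\log(d^*/z)\,dz=d^*$. Inside each neighbour, subtract a tent function with base $d^*$ and height at most $2$ which cancels this integral. Then subtract a tent of bounded height on $[2/3,1]$ which makes the total integral zero. The right outer gap does not enter $\mathcal H_l$, so the resulting function $u$ is admissible. Its integral over the $l$th gap is $dH$.

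Each tent has a bounded sum of squared Haar coefficients. For $v$, consider the dyadic intervals $I$ of a given length $\ell$, and use that $|v'|\le1/(d+\operatorname{dist})$ outside the gap.

- If $\ell\le d$, then $\sum v_I^2\le C\sum_{i\ge0}\ell^2/(d+i\ell)^2\le C\ell/d$.
- If $d<\ell\le d^*$, the intervals at distance at least $\ell$ from the gap contribute at most $C\sum_{i\ge1}i^{-2}$. On each of the boundedly many others, $v$ differs from a constant by at most $\log((d+2\ell)/(d+\operatorname{dist}))$, whose average is bounded. So $\sum v_I^2\le C$.
- If $\ell>d^*$, at most four coefficients are non-zero, and each is at most $3d^*/\ell$ in absolute value.

Summing over $\ell$ gives $\sum_Iu_I^2\le CH$. Now (5.1) follows from (5.2).

The term $I=[0,1]$ in (4.15) shows that $\operatorname{Var}g(x_1)\ge c/J$. We expose $g(x_1)$ first, and then the increments in order of rank. Bounding each conditional Gaussian density by its maximum, we obtain

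$$\pi(x_1,\dots,x_q)\le\frac{(C\sqrt J)^q}N\prod_{l=1}^{q-1}\frac1{Nd_l\sqrt{H_l}} .$$

The parent relation makes the inner gaps into a binary tree whose left-to-right order is their order in $[0,1]$. There are at most $4^q$ such trees. Fix one, and sum over the integers $i=Nd_l\le i^*=Nd_l^*$, proceeding from the leaves to the root. Uniformly in $i^*\le N$,

$$\sum_{i\le i^*}\frac1{i\sqrt{\log(1+i^*/i)}}\le C\sum_{b=0}^J\frac1{\sqrt{1+b}}\le C\sqrt J .$$

Finally, $x_1$ takes at most $N$ values. The total is therefore at most $4^q(C\sqrt J)^{2q-1}\le(CJ)^q$. $\Box$
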